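# Union bounds suffice for testing sub-Gaussian hypotheses

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sub-Gaussian hypothesis is generated by one exponential constraint for each linear statistic. The crudest way to test it is to apply Chernoff's bound to countably many such statistics and add the results. We show that this method is complete, up to an arbitrarily small change of scale. For every $\sigma>1$, an event of probability at most $\alpha$ under all $\sigma$-sub-Gaussian distributions is covered by half-spaces whose unit-variance Chernoff bounds sum to at most $C_\sigma\alpha$. Likewise, every e-variable is dominated by $C_\sigma$ times a weighted maximum of exponentials. The constant does not depend on the dimension, which may be infinite, and no such constant exists for $\sigma=1$. Consequences include a converse to the Borel–Cantelli lemma for sub-Gaussian sequences and a version of Talagrand's convex hull theorem with constant $1+\varepsilon$. We also determine the price of using mixtures with no change of scale: in every finite dimension it is exactly the factor $1.4467\ldots$.

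## 1 Introduction

Let $\mathcal X=\mathbb R^d$ with $d\in\mathbb N\cup\{\infty\}$, and let $\Lambda\subset\mathcal X$ consist of the vectors with finitely many nonzero coordinates. For $\sigma>0$, the $\sigma$-sub-Gaussian hypothesis is
$$
\mathcal P_\sigma=\Big\{\text{probability measures }\mu\text{ on }\mathcal X\colon \int e^{\lambda\cdot x}\,\mu(dx)\le e^{\sigma^2|\lambda|^2/2}\text{ for all }\lambda\in\Lambda\Big\}.
$$
This is a hypothesis generated by constraints in the sense of Larsson, Ramdas and Ruf (2025). An e-variable for it is a Borel function $h\colon\mathcal X\to[0,\infty]$ whose integral is at most one under each of its members. Each function
$$
e_\lambda(x)=\exp\big(\lambda\cdot x-|\lambda|^2/2\big)
$$
is an e-variable for $\mathcal P_1$, and there are two standard ways of combining them:
$$
\int e_\lambda\,\pi(d\lambda)\qquad\text{and}\qquad \sup_i\, w_i\,e_{\lambda_i}.
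$$
Here $\pi$ is a probability measure, and the weights $w_i\ge0$ sum to at most one. The first is the method of mixtures. Thresholding the second gives a Bonferroni test, which rejects on a union of half-spaces. It underlies net arguments, chaining, and stitching; see Howard et al. (2021) for both methods in sequential inference.

Larsson, Ramdas and Ruf (2025, Theorem 4.3) prove that for one-sided sub-$\psi$ hypotheses on the real line, every e-variable is dominated by a mixture. This suggests a question about the cruder method: *how much of the set of all e-variables is reached by maxima?* One might expect very little in high dimension, since discretizing a mixture on a grid costs a factor exponential in $d$.

We show that maxima reach every e-variable, at the price of a dimension-free constant and an arbitrarily small change in $\sigma$. In particular, fix $\sigma>1$ and a sufficiently small level $\alpha$, depending only on $\sigma$. For any nonrandomized level-$\alpha$ test of $\mathcal P_1$, there is a level-$\alpha$ Bonferroni test that rejects at $\sigma x$ whenever the given test rejects at $x$. No convexity, symmetry, or continuity is assumed.

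The closest earlier result is Talagrand's convex hull theorem (Talagrand, 2021, Section 2.11). It says that the event where a Gaussian supremum exceeds a large universal multiple of its mean is covered by half-spaces of total Gaussian measure at most $1/2$. Dadush et al. (2019) use a minimax argument to relate sets that support no sub-Gaussian distribution to convex bodies of large Gaussian measure. Together, these results give a statement of our type in finite dimension, with $\sigma$ a large universal constant. That route cannot reach $\sigma$ near one, because it passes through the Gaussian measure. For instance, $\{\sum_i|x_i|\ge d\}$ has probability one under random signs, and vanishing probability under $N(0,\sigma^2I)$ if $\sigma<\sqrt{\pi/2}$. The same obstacle applies to the comparison theorems of van Handel (2025) and Khribch and Chérief-Abdellatif (2026). Our proof uses neither these theorems nor majorizing measures.

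The main step is to round a fractional cover by half-spaces to an integral one. The corresponding problem for subsets of a finite set was posed by Talagrand (2010); see Pham (2024) and the constant-factor solution of OpenAI (2026). Our setting has no distinguished coordinates, and we use different methods. Alon et al. (2026) obtain dimension-free nets for half-spaces with a margin. In our notation, their margin is an error proportional to $|x|$, which is typically of order $\sqrt d$ and so is too large here.

**Paper outline.** Section 2 states the main result, Theorem 2.2, and derives its consequences. Section 3 shows that mixtures dominate all e-variables up to a sharp constant. Section 4 reduces the finite-dimensional case of the main result to two propositions, which are proved in Sections 5 and 6. Section 7 treats $d=\infty$, and Section 8 lists open problems. Three standard tools are recalled in the appendix.

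**Notation.** We write $\mu(f)=\int f\,d\mu$, $|\cdot|$ for the Euclidean norm, $\gamma$ for the standard Gaussian measure, and $\mathrm{KL}$ for relative entropy. The mean of a probability measure $\rho$ is $m(\rho)$. A set is $\mathcal P_\sigma$-negligible if it is null for every $\mu\in\mathcal P_\sigma$. Constants may change from line to line but never depend on $d$.

## 2 Completeness of union bounds

**Definition 2.1.** The *Bonferroni cost* of a set $A\subset\mathcal X$ is
$$
\mathsf B(A)=\inf\Big\{\sum_i e^{-t_i^2/2}\colon A\subset\bigcup_i\{x\colon\theta_i\cdot x\ge t_i\}\Big\},
$$
where the infimum is over countable families of unit vectors $\theta_i\in\Lambda$ and numbers $t_i\ge0$. The *upper probability* of a Borel set $A$ is $\mathsf U_\sigma(A)=\sup_{\mu\in\mathcal P_\sigma}\mu(A)$.

The set function $\mathsf B$ is monotone and countably subadditive. It is bounded by $2$, since two half-spaces cover $\mathcal X$. Moreover,
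$$
\mathsf B(e_\lambda\ge s)\le 2/s,\qquad \lambda\in\Lambda,\ s>0. \tag{2.1}
$$
This is trivial if $s\le1$ or $\lambda=0$. Otherwise the set is a half-space at distance $(\log s)/|\lambda|+|\lambda|/2\ge\sqrt{2\log s}$ from the origin.

**Theorem 2.2.** *For every $\sigma>1$ there is a constant $C_\sigma$ such that the following hold for all $d\in\mathbb N\cup\{\infty\}$.*

1. *Every Borel set $A$ satisfies $\mathsf U_1(A)\le\mathsf B(A)\le C_\sigma\mathsf U_\sigma(A)$.*
2. *Every e-variable for $\mathcal P_\sigma$ is pointwise dominated by $C_\sigma\sup_i w_ie_{\lambda_i}$, for some $\lambda_i\in\Lambda$ and $w_i\ge0$ with $\sum_iw_i\le1$.*

The inequality $\mathsf U_1\le\mathsf B$ is Chernoff's bound. The upper bound on $\mathsf B$ is proved in Sections 3–7. We first show how the rest follows from it.

*Proof of part 2, given part 1.* Apply part 1 with $\sqrt\sigma$ in place of $\sigma$ to the set $A/\sqrt\sigma$. Dilating a half-space by $\sqrt\sigma$ raises its cost to the power $\sigma$, so
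$$
\mathsf B(A)\le\big(C_{\sqrt\sigma}\,\mathsf U_\sigma(A)\big)^\sigma. \tag{2.2}
$$
Let $h$ be an e-variable for $\mathcal P_\sigma$. By Markov's inequality and (2.2), for each integer $k\ge0$ the set $\{h>2^k\}$ is covered by half-spaces $\{\theta_{ki}\cdot x\ge t_{ki}\}$ of total cost at most $C2^{-\sigma k}$. On $\{\theta\cdot x\ge t\}$ we have $e^{-t^2/2}e_{t\theta}\ge1$. Hence
$$
h\le e_0\vee\sup_{k,i}\,2^{k+1}e^{-t_{ki}^2/2}\,e_{t_{ki}\theta_{ki}},
$$
and the coefficients sum to at most $1+2C\sum_k2^{(1-\sigma)k}<\infty$. ∎

By (2.2), $\mathsf U_\sigma(A)\le\alpha$ implies $\mathsf B(A)<\alpha$ for all $\alpha>0$ below a threshold depending only on $\sigma$. This is the statement about tests made in the introduction. The change of scale cannot be removed.

**Example 2.3.** Fix $u>0$ and let $A_d=\{|x|^2\ge d+u\sqrt d\}\subset\mathbb R^d$. Integrating the constraints against a Gaussian distribution gives $\mu(e^{a|x|^2/2})\le(1-a)^{-d/2}$ for $\mu\in\mathcal P_1$ and $a\in(0,1)$. Taking $a=u/\sqrt d$ yields $\limsup_d\mathsf U_1(A_d)\le e^{-u^2/4}$.

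Now let $\nu_d=\gamma(\cdot\mid A_d)$. Since $\gamma(A_d)$ has a positive limit, the Gaussian tail bound gives $\nu_d(x_1\ge t)\le e^{-t^2/2}$ for all $t$ above some $t_0$ independent of $d$. By the central limit theorem, $x_1$ is asymptotically independent of $A_d$. Thus $\nu_d(x_1\ge t)\to\gamma(x_1\ge t)\le\frac12e^{-t^2/2}$ uniformly on $[0,t_0]$. By rotation invariance, for large $d$ the cost of every half-space is at least its $\nu_d$-measure, so $\mathsf B(A_d)\ge1$. As $u$ is arbitrary, Theorem 2.2 fails for $\sigma=1$.

For $d=\infty$, the theorem describes the almost sure properties of sub-Gaussian sequences. Each of them can be proved with Chernoff's bound and the Borel–Cantelli lemma, without losing the critical value of $\sigma$.

**Corollary 2.4.** *For a Borel set $A\subset\mathbb R^\infty$, the following are equivalent.*

1. *$A$ is $\mathcal P_\sigma$-negligible for every $\sigma<1$.*
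2. *For every $\sigma<1$ there are unit vectors $\theta_i\in\Lambda$ and numbers $t_i\ge0$ with $\sum_ie^{-t_i^2/(2\sigma^2)}<\infty$, such that every $x\in A$ satisfies $\theta_i\cdot x\ge t_i$ for infinitely many $i$.*

*Proof.* The second statement implies the first by the Borel–Cantelli lemma. Conversely, let $\sigma<\sigma'<1$. The set $A/\sigma$ is $\mathcal P_{\sigma'/\sigma}$-negligible, so $\mathsf B(A/\sigma)=0$. Concatenate covers of cost at most $2^{-n}$, $n\in\mathbb N$, and rescale. ∎

We also obtain a sharp convex hull theorem, in which the worst sub-Gaussian distribution replaces the Gaussian one.

**Corollary 2.5.** *Let $d<\infty$, $\sigma>1$, $u>0$, and let $T\subset\mathbb R^d$ be compact. If $\mathsf U_\sigma(\max_{t\in T}t\cdot x\ge u)<1/(2C_\sigma)$, then there are nonzero vectors $a_i$ with*
$$
T\subset\overline{\operatorname{conv}}\{0,a_1,a_2,\ldots\},\qquad \sum_i\exp\Big(-\frac{u^2}{2|a_i|^2}\Big)\le\frac12 .
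$$
*Conversely, if such vectors exist, then $\mathsf U_1(\max_{t\in T}t\cdot x>u)\le1/2$.*

*Proof.* Take a cover of cost at most $1/2$. Then all $t_i$ are positive, and we set $a_i=u\theta_i/t_i$. If some $t\in T$ were outside the closed convex hull, separation would give $x$ with $t\cdot x=u>\sup_ia_i\cdot x$. This point would be uncovered. The converse is a union bound. ∎

**Remark 2.6.** Khribch and Chérief-Abdellatif (2026, Theorem 1) show that every $\mu\in\mathcal P_1$ is dominated by $N(0,8I)$ in convex order. Combined with Gaussian concentration, this shows that Corollary 2.5 applies with
$$
u=2\sqrt2\,\sigma\int\max_{t\in T}t\cdot x\,\gamma(dx)+C'_\sigma\max_{t\in T}|t|.
$$
This recovers Talagrand's theorem with an explicit leading constant.

## 3 Mixtures of exponentials

Until Section 7 we assume $d<\infty$. For the two-sided hypothesis, mixtures do not dominate all e-variables, but they miss by a small factor. Define
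$$
\kappa_0=\max_{u\in\mathbb R}\frac{u^2}{\cosh u},\qquad \kappa=\frac e2\,\kappa_0=1.4467\ldots
$$

**Theorem 3.1.** *Every e-variable for $\mathcal P_1$ is pointwise dominated by $\kappa\int e_\lambda\,\pi(d\lambda)$ for some probability measure $\pi$ on $\mathbb R^d$. For each $d$, the constant $\kappa$ is the smallest possible.*

Let $\mathcal S$ be the set of finitely supported nonnegative measures $\mu$ with $\mu(e_\lambda)\le1$ for all $\lambda$. These measures satisfy the constraints but may have mass less than one. The theorem rests on completing them to members of $\mathcal P_1$. The test functions used for this also appear in Ramdas and Martinez-Taboada (2026, Theorem A.7), where they give admissible e-variables for $d=1$.

**Lemma 3.2.** *For every $\mu\in\mathcal S$ there is $\nu\in\mathcal P_1$ with $\mu\le\kappa\nu$.*

*Proof.* We first show that
$$
\mu(g)\le\kappa\,\gamma(g) \tag{3.1}
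$$
whenever $g(x)=(\theta\cdot x+b)^2e_\lambda(x)$ with $|\theta|=1$ and $b\in\mathbb R$. Multiplying a measure by $e_\lambda$ and translating it by $-\lambda$ preserves $\mathcal S$ and fixes $\gamma$, so we may assume $\lambda=0$. For $a>0$ we have $g(x)\le\kappa_0a^{-2}\cosh(a\theta\cdot x+ab)$. Hence
$$
\mu(g)\le\kappa_0a^{-2}e^{a^2/2}\cosh(ab)\le\kappa_0a^{-2}e^{a^2(1+b^2)/2}.
$$
For $a^2=2/(1+b^2)$, the right-hand side equals $\kappa(1+b^2)=\kappa\gamma(g)$.

The measure $\mu/\kappa$ has mass less than one. Put the missing mass at a single point $y$, chosen so that the resulting probability measure $\nu$ is centered. Let
$$
\varphi(u)=e^u-1-u=\int_0^1(1-s)u^2e^{su}\,ds,\qquad g(x)=\varphi\big(\lambda\cdot(x-y)\big).
$$
The integral formula shows that (3.1) holds for this $g$. Since $g(y)=0$, we get $\nu(g)=\mu(g)/\kappa\le\gamma(g)$. Both $\nu$ and $\gamma$ are centered probability measures, so the affine terms cancel, leaving $\nu(e^{\lambda\cdot x})\le\gamma(e^{\lambda\cdot x})$. Thus $\nu\in\mathcal P_1$. ∎

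*Proof of Theorem 3.1.* Let $h$ be an e-variable. By the lemma, $\mu(h)\le\kappa$ for all $\mu\in\mathcal S$. Taking $\mu=e^{-|x|^2/2}\delta_x$ shows that $h$ is finite.

For a finite set $F\subset\mathbb R^d$, consider the subprobability measures $\pi$ with $h\le\kappa\int e_\lambda\,\pi(d\lambda)$ on $F$. They form a vaguely compact set, because $\lambda\mapsto e_\lambda(x)$ is continuous and vanishes at infinity. If this set were empty, separation in $\mathbb R^F$ would give a nonzero measure $\mu\ge0$ on $F$ with $\mu(h)>\kappa\sup_\lambda\mu(e_\lambda)$. After normalization, this contradicts the first paragraph. By the finite intersection property, one $\pi$ works on all of $\mathbb R^d$. Add any missing mass at the origin.

For sharpness, note that $x_1^2$ is an e-variable. The maximum defining $\kappa_0$ is attained at the $u>0$ satisfying $u\tanh u=2$. Let $z=u/\sqrt2$. The function $s\mapsto e^{-s^2/2}\cosh(sz)$ is maximized at the unique positive solution of $s=z\tanh(sz)$, which is $s=\sqrt2$. If $x_1^2\le C\int e_\lambda\,\pi(d\lambda)$, then averaging over $x=(\pm z,0,\ldots,0)$ gives $u^2/2\le Ce^{-1}\cosh u$. Hence $C\ge\kappa$. ∎

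## 4 From mixtures to union bounds

A *prior* will mean a finitely supported probability measure on the closed unit ball of $\mathbb R^d$. For a prior $\pi$ and numbers $\tau\ge0$ and $p>0$, define
$$
A(\pi,\tau,p)=\big\{x\colon \pi(\{\lambda\colon\lambda\cdot x\ge\tau\})\ge p\big\}.
$$
The inequalities of Markov and Chernoff bound the $\mathsf U_1$-probability of this set by $p^{-1}e^{-\tau^2/2}$. A union bound does almost as well.

**Theorem 4.1.** *For every $\varepsilon\in(0,1)$ there is a constant $C_\varepsilon$ such that, for all $d$, $\pi$, $\tau$, and $p$,*
$$
\mathsf B\big(A(\pi,\tau,p)\big)\le C_\varepsilon\,p^{-1}e^{-(1-\varepsilon)\tau^2/2}.
$$

*Proof of Theorem 2.2(1) for $d<\infty$, given Theorem 4.1.* Let $\alpha>\mathsf U_\sigma(A)$. Since $\mathsf B\le2$, we may assume $\alpha\le1/(4e)$. We may also assume that $A$ is bounded, since the complement of $[-R,R]^d$ costs at most $2de^{-R^2/2}$. After rescaling, Theorem 3.1 gives a probability measure $\pi'$ with
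$$
\mathbf 1_A(x)\le\kappa\alpha\int e^{\lambda\cdot x-\sigma^2|\lambda|^2/2}\,\pi'(d\lambda).
$$
Maximize the integrand over the length of $\lambda$, and then discretize its direction. As $\kappa<2$ and $A$ is bounded, we obtain a prior $\pi$ such that, for all $x\in A$,
$$
\frac1{2\alpha}\le\int e^{(\lambda\cdot x)_+^2/(2\sigma^2)}\,\pi(d\lambda)\le e+e\sum_{k\ge1}e^{k/\sigma^2}\,\pi\big(\lambda\cdot x\ge\sqrt{2k}\big).
$$
The last sum is therefore at least $1/(4e\alpha)$. So $x\in A(\pi,\sqrt{2k},p_k)$ for some $k$, where $p_k=e^{-k/\sigma^2}/(8e\alpha k^2)$. Theorem 4.1 gives
$$
\mathsf B(A)\le8eC_\varepsilon\,\alpha\sum_{k\ge1}k^2e^{k/\sigma^2-(1-\varepsilon)k},
$$
and the series converges if $1-\varepsilon>1/\sigma^2$. ∎

We now outline the proof of Theorem 4.1. Take $\tau$ large and set
$$
c=(\log\tau)^{-2},\qquad N=\text{the smallest power of two with }N\ge e^\tau.
$$
Since $\mathsf B$ is rotation invariant, we may use coordinates in which $\int\lambda\lambda^\top\pi(d\lambda)$ is diagonal with nonincreasing entries. Write $t_{>n}$ for the vector $t$ with its first $n$ coordinates set to zero. Call $t$ *regular* if
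$$
|t_{>n}|\le n^{-c}\quad\text{for every power of two }n\ge N .
$$

Given $x\in A(\pi,\tau,p)$, conditioning $\pi$ on $\{\lambda\cdot x\ge\tau\}$ gives a probability measure $\rho\le\pi/p$ with $m(\rho)\cdot x\ge\tau$. If $m(\rho)$ is regular, we can cover $x$ directly.

**Proposition 4.2.** *Fix an integer $L\ge2$, and let $\tau$ be sufficiently large depending only on $L$. Let $\pi$ be a prior and $p\in(0,1]$. The set of $x$ such that $m(\rho)\cdot x\ge\tau$ for some probability measure $\rho\le\pi/p$ with regular mean has Bonferroni cost at most $p^{-1}\exp(-\tau^2/2+3\tau^2/L)$.*

If $m(\rho)$ is not regular, then $\rho$ puts disproportionate mass on one of a few small sets that can be listed in advance.

**Proposition 4.3.** *Fix $\delta\in(0,1/10]$, and let $\tau$ be sufficiently large depending only on $\delta$. For every prior $\pi$ there is a finite family of pairs $(D,q)$, with $\emptyset\ne D\subset\operatorname{supp}\pi$ and $q>0$, such that*
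$$
\sum_{(D,q)}\big(\pi(D)/q\big)^{1+5\delta}\le\frac12,
$$
*and every probability measure $\rho\le e^{\tau^2}\pi$ whose mean is not regular satisfies $\rho(D)\ge q$ for at least one pair.*

Conditioning the prior on such a set increases $p$ by more than enough to pay for the list.

*Proof of Theorem 4.1.* Choose $L$ and $\delta$ with $3/L+5\delta\le\varepsilon/2$. The set in question is empty if $p>1$, and $\mathsf B\le2$. We may therefore assume that $\tau$ is large and $e^{-\tau^2}\le p\le1$. With $\tau$ fixed, let
$$
\Psi=\sup\ p^{1+5\delta}\,\mathsf B\big(A(\pi,\tau,p)\big)\le2,
$$
where the supremum is over all priors and all such $p$.

Let $x\in A(\pi,\tau,p)$, $S=\{\lambda\colon\lambda\cdot x\ge\tau\}$, and $\rho=\pi(\cdot\mid S)$. If $m(\rho)$ is regular, then $x$ belongs to the set in Proposition 4.2. Otherwise some pair from Proposition 4.3 satisfies
$$
\pi(S\mid D)=\frac{\rho(D)\pi(S)}{\pi(D)}\ge\frac{pq}{\pi(D)}\ge p .
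$$
In that case $x\in A(\pi(\cdot\mid D),\tau,pq/\pi(D))$, a set of cost at most $\Psi\,(\pi(D)/(pq))^{1+5\delta}$. Summing over the pairs and taking the supremum gives
$$
\Psi\le\exp(-\tau^2/2+3\tau^2/L)+\Psi/2 .
$$
Solving for $\Psi$ and using $p^{-5\delta}\le e^{5\delta\tau^2}$ completes the proof. ∎

## 5 Regular means

This section proves Proposition 4.2. We start with the usual randomized rounding of a fractional cover, which loses a power of the dimension.

**Lemma 5.1.** *Let $R\ge2$ and $M>0$, and let $\Pi$ be an orthogonal projection of rank at most $R$. Let $\nu$ be a finitely supported probability measure on $\{\lambda\in\operatorname{range}\Pi\colon|\lambda|\le R\}$. Then*
$$
E=\Big\{x\colon|\Pi x|\le R,\ \int e_\lambda(x)\,\nu(d\lambda)\ge M\Big\}
$$
*satisfies $\mathsf B(E)\le CR^4/M$ for a universal constant $C$.*

*Proof.* Assume $E\neq\emptyset$, and let $F$ be a maximal $1/R$-separated subset of $\Pi E\subset E$. Then $|F|\le(1+2R^2)^R$, so $J=\log(3|F|)\le CR^2$. Put $H_{\lambda,0}=\mathbb R^d$, and $H_{\lambda,k}=\{e_\lambda\ge e^k\}$ for integers $1\le k\le R^2$. For $x\in F$ and $|\lambda|\le R$ we have $e_\lambda(x)\le e^{R^2}$. Hence
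$$
\sum_{\lambda,k}\nu(\lambda)\,e^{k+1}\,\mathbf 1_{H_{\lambda,k}}(x)\ge M,\qquad x\in F.
$$

Select each pair $(\lambda,k)$ independently with probability $\min\{1,J\nu(\lambda)e^{k+1}/M\}$. A given point of $F$ lies in no selected set with probability at most $e^{-J}$. So $F$ is covered with probability at least $2/3$.

Enlarge each selected set with $k\ge1$ to $\{e_\lambda\ge e^{k-1}\}$. The enlarged sets cover $E$ whenever the original ones cover $F$. By (2.1), their expected total cost is at most $2e^2J(R^2+1)/M$. With probability at least $1/2$, the total cost is at most twice this. Some selection therefore has both properties. ∎

We apply the lemma to successive bands of coordinates. On each band after the first, we use a sum of many independent draws from the prior, so that the loss in the lemma is shared among the draws. Regularity keeps the cross terms between draws small. Updating the prior from one band to the next ensures that the entropy $\log(1/p)$ is paid only once.

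*Proof of Proposition 4.2.* **Step 1: bands.** Let $r=\lceil4/c\rceil$ and $n_i=N^{r^i}$ for $i\ge0$. Partition the coordinates into blocks $I_0=[1,n_1]$ and $I_i=(n_i,n_{i+1}]$ for $i\ge1$, discarding indices above $d$.

Fix $a\in\{0,\ldots,L-1\}$ and delete the blocks with $i\equiv a\pmod L$. What remains falls into the bands
$$
J_j=\bigcup\{I_i\colon i\ge0,\ a+(j-1)L<i<a+jL\},\qquad j\ge0,
$$
some of which may be empty. Let $\Pi_j$ be the projection onto the coordinates in $J_j$, and put $N_j=n_{a+jL}$. Then $J_j\subset[1,N_j]$. For large $\tau$ we have
$$
N_j\ge e^\tau,\qquad \log N_0\le2\tau r^L=o(\tau^2),\qquad N_j^4\le N_{j+1}\le e^{N_j}. \tag{5.1}
$$
For $j\ge1$ the band $J_j$ lies beyond index $N_{j-1}^r$. Thus every regular $t$ satisfies
$$
|\Pi_jt|\le N_{j-1}^{-4},\qquad j\ge1. \tag{5.2}
$$

**Step 2: cells.** The *statistics of level $j$* of a probability measure $\rho$ on $\operatorname{supp}\pi$ are the coordinates of $m(\rho)$ in $J_j$, together with $\int|\Pi_j\lambda|^2\rho(d\lambda)$. They lie in $[-1,1]$, which we divide into closed intervals of length $N_j^{-5}$.

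A *cell of level $j$* is a nonempty set of measures obtained by prescribing one such interval for each statistic of each level $i\le j$. The only cell of level $-1$ is the whole simplex. Cells are compact and convex, and the number of cells of level $j\geq 0$ is at most
$$
\prod_{i\le j}(2N_i^5)^{N_i+1}\le\exp(N_j^2).
$$
For a cell $Q$, let $\rho_Q$ be the minimizer of $\mathrm{KL}(\cdot\,\|\,\pi)$ over $Q$.

**Step 3: the cover.** Set
$$
k_0=1,\quad M_0=p\exp(\tau^2/2-2\tau^2/L),\qquad k_j=N_{j-1}^4,\quad M_j=\exp(N_{j-1}^3)\quad(j\ge1).
$$
For $j\ge0$ and a cell $Q$ of level $j-1$, define
$$
h_{j,Q}(x)=\int e_{\tau\Pi_j(\lambda_1+\cdots+\lambda_{k_j})}(x)\,\rho_Q(d\lambda_1)\cdots\rho_Q(d\lambda_{k_j}).
$$
Let $E$ be the union of the sets $\{|x_i|\ge\tau+i\}$ for $i\le d$, and of the sets
$$
\{|\Pi_jx|\le N_j^2,\ h_{j,Q}(x)\ge M_j\}
$$
over all $a$, $j$, and $Q$.

The sets of the first kind cost at most $2e^{-\tau^2/2}$ in total. Since $\tau k_j\le N_j^2$, Lemma 5.1 with $R=N_j^2$ bounds the cost of a set of the second kind by $CN_j^8/M_j$. Using (5.1), we get for large $\tau$ that
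$$
\mathsf B(E)\le2e^{-\tau^2/2}+CL\Big(\frac{e^{o(\tau^2)}}{M_0}+\sum_{n\ge N}e^{n^2+8n-n^3}\Big)\le p^{-1}\exp(-\tau^2/2+3\tau^2/L).
$$

**Step 4: verification.** Let $\rho\le\pi/p$ have a regular mean $t$ with $t\cdot x\ge\tau$. Suppose for contradiction that $x\notin E$. Each block is deleted for exactly one value of $a$, so we can choose $a$ with
$$
\sum_j\Pi_jt\cdot x\ge(1-1/L)\tau. \tag{5.3}
$$
Choose nested cells $Q_{-1}\supset Q_0\supset\cdots$ containing $\rho$, and write $\rho_j=\rho_{Q_j}$, so that $\rho_{-1}=\pi$. By (A.2),
$$
\mathrm{KL}(\rho_j\|\rho_{j-1})\le\mathrm{KL}(\rho_j\|\pi)-\mathrm{KL}(\rho_{j-1}\|\pi).
$$
Since $\mathrm{KL}(\rho_j\|\pi)\le\mathrm{KL}(\rho\|\pi)\le\log(1/p)$, it follows that
$$
\sum_j\mathrm{KL}(\rho_j\|\rho_{j-1})\le\log(1/p). \tag{5.4}
$$

As $x\notin E$, we have $|\Pi_jx|\le\sqrt{N_j}(\tau+N_j)\le N_j^2$, and hence $h_{j,Q_{j-1}}(x)<M_j$. Apply (A.1) to the $k_j$-fold products of $\rho_j$ and $\rho_{j-1}$, and divide by $k_j$. With $m_j=\Pi_jm(\rho_j)$, this gives
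$$
\tau m_j\cdot x-\frac{\tau^2}2\int|\Pi_j\lambda|^2\rho_j(d\lambda)-\mathrm{KL}(\rho_j\|\rho_{j-1})\le\frac{\log M_j}{k_j}+\frac{\tau^2}2(k_j-1)|m_j|^2. \tag{5.5}
$$

The measures $\rho$ and $\rho_j$ lie in the same cell of level $j$, so $|m_j-\Pi_jt|\le N_j^{-4}$. Replacing $\rho_j$ by $\rho$ in the first two terms of (5.5) thus causes an error of at most $\tau N_j^{-2}+\tau^2N_j^{-5}$.

The right-hand side of (5.5) equals $\log M_0$ for $j=0$. For $j\ge1$ it is at most $N_{j-1}^{-1}+2\tau^2N_{j-1}^{-4}$, by (5.2). These bounds and the errors above sum to at most one for large $\tau$.

Now sum (5.5) over $j$, using (5.3), (5.4), and $\sum_j|\Pi_j\lambda|^2\le1$. The result is
$$
(1-1/L)\tau^2-\tau^2/2-\log(1/p)\le\log M_0+1.
$$
This says that $\tau^2\le L$, which is false for large $\tau$. ∎

## 6 Irregular means

This section proves Proposition 4.3. If $m(\rho)_{>n}$ is large, then two independent draws from $\rho$ have correlated tails with appreciable probability. Under $\pi$, on the other hand, these tails have second moment at most $1/n$ in every direction. We show that any graph of correlated pairs must then have a small set of vertices containing many of its edges. The argument adapts the heat kernel method of Arora, Barak and Steurer (2015) for finding small nonexpanding sets, combined with an iteration of Nash type.

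**Lemma 6.1.** *For each $\delta\in(0,1)$ there is a constant $C_\delta$ with the following property. Let $\pi$ be a probability measure with full support on a finite set $V$. Let $v$ map $V$ into the unit ball of $\mathbb R^d$, with $\int(u\cdot v)^2d\pi\le|u|^2/n$ for all $u\in\mathbb R^d$. Let $\eta\in(0,1]$ and $\ell\ge2$, and let $G\subset V^2$ be a symmetric set such that*
$$
\pi^{\otimes2}(G)\ge e^{-\ell},\qquad v(a)\cdot v(b)\ge\eta\quad\text{for all }(a,b)\in G.
$$
*If $\log n\ge C_\delta\log\ell\,\log(8/\eta)$, then there is a nonempty set $D\subset V$ with*
$$
\pi(D)\le n^{-1/4},\qquad \pi^{\otimes2}(G\cap D^2)\ge\pi(D)^{1+\delta}\,\pi^{\otimes2}(G).
$$

*Proof.* We may assume $n\ge4$. Let $\mathsf P=\pi^{\otimes2}(\cdot\mid G)$, and suppose the conclusion fails. Then
$$
\mathsf P(D^2)\le\pi(D)^{1+\delta}\quad\text{whenever }\pi(D)\le n^{-1/4}. \tag{6.1}
$$
Let $\nu$ be the marginal of $\mathsf P$, and let $\omega=\nu+\pi$, which has mass two. All function norms and inner products below refer to $\omega$.

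Define an operator $T$ by $\langle f,Tg\rangle=\int f(a)g(b)\,\mathsf P(da,db)$. It is symmetric, preserves positivity, and satisfies $T1\le1$. Hence it is a contraction on $L^1$ and on $L^2$. Let $T_j(a,b)$ be the kernel of $T^j$ with respect to $\omega$, and put
$$
y_j=\max_a\|T_j(a,\cdot)\|_2^2 .
$$
We have $\|T_j(a,\cdot)\|_1\le1$ and $T_1\le e^\ell$, so $e^\ell\ge y_1\ge y_2\ge\cdots$. We derive incompatible upper and lower bounds on $y_j$.

**Upper bound.** Let $E,F\subset V$ with $\omega(E)\le\omega(F)$. Then
$$
\mathsf P(E\times F)\le\omega(E)\qquad\text{and}\qquad\mathsf P(E\times F)\le4n^{\delta/4}\omega(F)^{1+\delta}.
$$
If $2\omega(F)\le n^{-1/4}$, the second inequality follows from (6.1) with $D=E\cup F$. Otherwise it follows from the first. Put $\beta=\delta/(2+\delta)$, and take the geometric mean of the two bounds with weights $(1+\beta)/2$ and $(1-\beta)/2$. This gives
$$
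\mathsf P(E\times F)\le4n^{\beta/4}\big(\omega(E)\,\omega(F)\big)^{(1+\beta)/2},
$$
which by symmetry holds for all $E$ and $F$.

If $f\ge0$, $\|f\|_1\le1$, and $\|f\|_2^2\le y$, then $\omega(f>u)\le\min\{1/u,y/u^2\}$. Therefore
$$
\int_0^\infty\omega(f>u)^{(1+\beta)/2}\,du\le\Big(\frac2{1-\beta}+\frac1\beta\Big)y^{(1-\beta)/2}.
$$
Take $g=T_j(a,\cdot)$ and $f=Tg=T_{j+1}(a,\cdot)$, and decompose both functions into level sets in $\|f\|_2^2=\langle f,Tg\rangle$. We obtain
$$
y_{j+1}\le Kn^{\beta/4}y_j^{1-\beta},
$$
where $K\ge1$ depends only on $\delta$. The numbers $z_j=y_j/(K^{1/\beta}n^{1/4})$ thus satisfy $z_1\le e^\ell$ and $z_{j+1}\le z_j^{1-\beta}$. Let $j$ be the smallest even integer with $j\ge1+\beta^{-1}\log\ell$. Then $z_j\le e$, that is,
$$
y_j\le eK^{1/\beta}n^{1/4}. \tag{6.2}
$$

**Lower bound.** Let $W=\{a\colon\nu(a)\le\sqrt n\,\pi(a)\}$. Then $\pi(W^c)\le n^{-1/2}$, so (6.1) gives $\mathsf P(W^c\times W^c)\le1/2$. By symmetry, $\nu(W)\ge1/4$.

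Let $f=v\mathbf 1_W$, and let $T$ act coordinatewise. Then $\langle f,Tv\rangle\ge\eta/4$, while $\|f\|_2^2\le\|v\|_2^2\le2$. Hence $\|Tf\|_2^2\ge\eta^2/32$. Since $j$ is even, Jensen's inequality for the spectral measure of $f$ gives
$$
\langle f,T^jf\rangle\ge\|Tf\|_2^{\,j}\,\|f\|_2^{2-j}\ge(\eta/8)^j .
$$
On the other hand, $\omega\le2\sqrt n\,\pi$ on $W$. The Cauchy–Schwarz inequality and the assumption on $v$ yield
$$
\langle f,T^jf\rangle^2\le\iint T_j^2\,d\omega\,d\omega\ \iint\big(f(a)\cdot f(b)\big)^2\omega(da)\,\omega(db)\le2y_j\cdot4n^{-1/2}.
$$
Combining these two estimates with (6.2), we find
$$
\log n\le8j\log(8/\eta)+4\log(8eK^{1/\beta}).
$$
Since $j\le3+\beta^{-1}\log\ell$, this contradicts the assumption on $n$ when $C_\delta$ is large enough. ∎

*Proof of Proposition 4.3.* Fix a power of two $n\ge N$, and let $V=\operatorname{supp}\pi$ and $v(\lambda)=\lambda_{>n}$. Our choice of coordinates gives $\int(u\cdot v)^2d\pi\le|u|^2/n$. If $\rho\le e^{\tau^2}\pi$, it follows that $|m(\rho)_{>n}|^2\le e^{\tau^2}/n$. This is at most $n^{-2c}$ when $n\ge e^{2\tau^2}$. So only values $e^\tau\le n\le e^{2\tau^2}$ can violate regularity, and there are at most $3\tau^2$ of them. We construct a family of pairs for each such $n$.

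**The sets.** Put $\eta=n^{-2c}/2$, $\ell=5\tau^2$, and
$$
G_0=\{(a,b)\in V^2\colon v(a)\cdot v(b)\ge\eta\}.
$$
Since $c\log\ell\to0$ and $\log n\ge\tau$, the condition on $n$ in Lemma 6.1 holds for large $\tau$. As long as $\pi^{\otimes2}(G_{i-1})\ge e^{-\ell}$, apply the lemma to $G_{i-1}$ to obtain a set $D_i$, and let $G_i=G_{i-1}\setminus D_i^2$. The process stops because $V$ is finite.

Step $i$ multiplies the measure of the graph by at most $\exp(-\pi(D_i)^{1+\delta})$. Hence
$$
\sum_{i\ge1}\pi(D_i)^{1+\delta}\le\ell+1 .
$$
Define
$$
M=\sum_{i\ge1}\pi(D_i)^\delta\mathbf 1_{D_i},\qquad D_0=\{M>n^{\delta/8}\}.
$$
By Markov's inequality, $\pi(D_0)\le(\ell+1)n^{-\delta/8}$. Our pairs are $(D_i,q_i)$, with $q_0=\eta/4$ and $q_i=\pi(D_i)^{2\delta}$ for $i\ge1$. We omit $D_0$ if it is empty.

**The sum.** We have $(1-2\delta)(1+5\delta)\ge1+2\delta$, and $\pi(D_i)\le n^{-1/4}$ for $i\ge1$. Therefore
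$$
\sum_{i\ge1}\big(\pi(D_i)/q_i\big)^{1+5\delta}\le(\ell+1)n^{-\delta/4}.
$$
For large $\tau$ we also have $\pi(D_0)/q_0\le8(\ell+1)n^{-\delta/16}\le1$. The total over all pairs and all $n$ is thus at most $27\tau^2(\ell+1)e^{-\delta\tau/16}$, which is at most $1/2$ for large $\tau$.

**The covering property.** Suppose that $\rho\le e^{\tau^2}\pi$ and $|m(\rho)_{>n}|>n^{-c}$. Then $\iint v(a)\cdot v(b)\,\rho(da)\rho(db)>2\eta$, so $\rho^{\otimes2}(G_0)\ge\eta$. The graph left when the process stops has $\rho^{\otimes2}$-measure at most $e^{2\tau^2-\ell}\le\eta/4$.

If $\rho(D_0)\ge\eta/4$, we are done. Otherwise
$$
\frac\eta2\le\sum_{i\ge1}\rho(D_i\setminus D_0)\,\rho(D_i)\le\max_{i\ge1}\frac{\rho(D_i)}{\pi(D_i)^\delta}\int_{V\setminus D_0}M\,d\rho\le n^{\delta/8}\max_{i\ge1}\frac{\rho(D_i)}{\pi(D_i)^\delta}.
$$
For large $\tau$ we have $\eta/2\ge n^{-\delta/8}$. Hence some $i\ge1$ satisfies $\rho(D_i)\ge n^{-\delta/4}\pi(D_i)^\delta\ge q_i$. ∎

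This completes the proof of Theorem 2.2 in finite dimension.

## 7 Infinite samples

Now let $d=\infty$. The finite-dimensional result covers Borel sets that depend on finitely many coordinates. To reach all Borel sets by Choquet's capacitability argument, we need continuity along increasing sequences. We do not establish this for $\mathsf B$ itself. Instead, we prove it for an auxiliary set function built from mixtures over $\ell^2$.

Fix $\sigma>1$ and put $s=\sqrt\sigma$. Let $C_s$ be the constant from the finite-dimensional case, and define
$$
\|f\|=\sup_{\mu\in\mathcal P_s}\mu(|f|).
$$
A *cylinder function* is a Borel function of finitely many coordinates. For such a function, the finite-dimensional result gives
$$
\mathsf B(f>\delta)\le C_s\|f^+\|/\delta,\qquad\delta>0. \tag{7.1}
$$
Let $\mathbb L$ consist of the real Borel functions $f$ for which there are bounded continuous cylinder functions $f_k$ with $\|f-f_k\|\to0$ and $\mathsf B(|f-f_k|>\delta)\to0$ for every $\delta>0$. We identify $f$ and $f'$ if $\|f-f'\|=0$. This construction is modeled on the spaces of Denis, Hu and Peng (2011).

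**Lemma 7.1.** *The space $\mathbb L$ is a Banach space, and $\mathsf B(f>\delta)\le2C_s\|f^+\|/\delta$ for all $f\in\mathbb L$ and $\delta>0$. In particular, identified functions agree outside a $\mathsf B$-null set.*

*Proof.* The inequality follows from (7.1) and the inclusion $\{f>\delta\}\subset\{f_k>\delta/2\}\cup\{|f-f_k|>\delta/2\}$.

For completeness, it suffices to consider bounded continuous cylinder functions with $\|f_{k+1}-f_k\|\le4^{-k}$. Let $f$ be their limit where it exists in $\mathbb R$, and zero elsewhere. Then $\|f-f_k\|\to0$. By (7.1), $\mathsf B(|f_{k+1}-f_k|>2^{-k})\le C_s2^{-k}$. Subadditivity gives $\mathsf B(|f-f_k|>2^{1-k})\le C_s2^{1-k}$, so $f\in\mathbb L$. ∎

For $\lambda\in\Lambda$, let $g_\lambda(x)=\exp(\lambda\cdot x-\sigma^2|\lambda|^2/2)$. Then
$$
\mu(g_\lambda^q)\le\exp\big(q\sigma(q-\sigma)|\lambda|^2/2\big),\qquad\mu\in\mathcal P_s,\ q\ge1. \tag{7.2}
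$$
Taking $q=\sigma$ and truncating shows that $\mathbb L$ contains each $g_\lambda$, as well as each mixture of the $g_\lambda$ over a fixed $\mathbb R^k$.

Differentiate $\lambda\mapsto g_\lambda$ along segments, and use the Cauchy–Schwarz inequality together with (7.2) and $\mu((w\cdot x)^2)\le s^2|w|^2$. This shows that the map is Lipschitz into $\mathbb L$ on bounded sets. It therefore extends continuously to $\ell^2$, with $\|g_\lambda\|\le1$. Under each $\mu\in\mathcal P_s$, the formula for $g_\lambda$ and the bound (7.2) remain valid, with $\lambda\cdot x$ understood as a limit in $L^2(\mu)$.

For a finite measure $\pi$ on $\ell^2$, define the Bochner integral $G_\pi=\int g_\lambda\,\pi(d\lambda)\in\mathbb L$. If $\pi$ is carried by $\mathbb R^k$, Fubini's theorem identifies $G_\pi$ with the pointwise integral, which is continuous. For any $A\subset\mathcal X$, set
$$
\Gamma(A)=\inf\{\pi(\ell^2)\colon G_\pi\ge1\text{ on }A\text{ outside a }\mathsf B\text{-null set}\}.
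$$
Then $\Gamma$ is monotone and at most one, and Lemma 7.1 gives
$$
\mathsf B(A)\le4C_s\Gamma(A). \tag{7.3}
$$

**Lemma 7.2.** *If $A_n\uparrow A$, then $\Gamma(A_n)\uparrow\Gamma(A)$.*

*Proof.* Let $\mathcal D$ be the set of nonnegative measures dominated by some member of $\mathcal P_s$. It is convex, tight, and weakly closed, hence weakly compact. For $f\in\mathbb L$, the map $\nu\mapsto\nu(f)$ is continuous on $\mathcal D$, as a uniform limit of continuous maps. Its maximum is $\|f^+\|$.

We claim that for each $\nu\in\mathcal D$, the function $F(\lambda)=\nu(g_\lambda)$ is weakly sequentially upper semicontinuous on $\ell^2$. Let $\nu\le\mu\in\mathcal P_s$, and let $u_n\to0$ weakly. By (7.2), the functions $g_{u_n}$ are bounded in $L^q(\mu)$ for every finite $q$. Passing to a subsequence, assume that they converge weakly in $L^2(\mu)$ to some $\xi\ge0$, which then has moments of all orders. We have
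$$
\mu(g_{u_{n_1}}\cdots g_{u_{n_k}})\le\exp\Big(\sigma^2\sum_{i<j}u_{n_i}\cdot u_{n_j}\Big).
$$
Sending $n_k,\ldots,n_1$ to infinity in turn gives $\mu(\xi^k)\le1$ for every $k$. Thus $\xi\le1$, $\mu$-a.s., and
$$
F(\lambda+u_n)=e^{-\sigma^2\lambda\cdot u_n}\,\nu(g_\lambda g_{u_n})\to\nu(g_\lambda\xi)\le F(\lambda).
$$
This proves the claim. By (7.2), $F(\lambda)\to0$ as $|\lambda|\to\infty$. Hence $F$, extended by zero, is bounded and upper semicontinuous on the compact metrizable space $[-\infty,\infty]^{\mathbb N}$.

Now let $a>\sup_n\Gamma(A_n)$, and choose $\pi_n$ of mass at most $a$ as in the definition of $\Gamma(A_n)$. After passing to a subsequence, the $\pi_n$ converge weakly on $[-\infty,\infty]^{\mathbb N}$. Let $\pi$ be the restriction of the limit to $\ell^2$. Its mass is at most $a$, and the portmanteau theorem gives
$$
\limsup_n\nu(G_{\pi_n})\le\nu(G_\pi),\qquad\nu\in\mathcal D.
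$$
Fix $m$, and let $\mathcal K$ be the convex hull of $\{G_{\pi_n}\colon n\ge m\}$. By the minimax theorem (Appendix A.2),
$$
\inf_{G\in\mathcal K}\|(G-G_\pi)^+\|=\max_{\nu\in\mathcal D}\inf_{G\in\mathcal K}\nu(G-G_\pi)\le0 .
$$
Every $G\in\mathcal K$ is at least one on $A_m$ outside a $\mathsf B$-null set. Lemma 7.1 therefore gives $\mathsf B(A_m\cap\{G_\pi<1-\delta\})=0$ for every $\delta>0$. Taking countable unions over $m$ and $\delta$, we conclude that $\Gamma(A)\le a$. ∎

*Proof of Theorem 2.2(1) for $d=\infty$.* By (7.3), it suffices to show that $\Gamma(A)\le\kappa\alpha$ whenever $\alpha>\mathsf U_\sigma(A)$. Suppose this fails. By Lemmas 7.2 and A.1, there is a compact set $K\subset A$ such that $\Gamma(O)>\kappa\alpha$ for every open $O\supset K$.

Let $K_k$ consist of the points whose first $k$ coordinates agree with those of some point of $K$. These closed sets decrease to $K$. Since $\mathcal P_\sigma$ is weakly compact and each map $\mu\mapsto\mu(K_k)$ is upper semicontinuous, we have $\mathsf U_\sigma(K_k)\downarrow\mathsf U_\sigma(K)<\alpha$.

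Choose $k$ and $\alpha'$ with $\mathsf U_\sigma(K_k)<\alpha'<\alpha$. After rescaling, Theorem 3.1 gives a probability measure $\pi$ on $\mathbb R^k$ with $\mathbf 1_{K_k}\le\kappa\alpha'G_\pi$. The open set $O=\{\kappa\alpha G_\pi>1\}$ then contains $K$ and satisfies $\Gamma(O)\le\kappa\alpha$. This is a contradiction. ∎

## 8 Summary and open problems

Both standard ways of combining exponentials describe all e-variables for the sub-Gaussian hypothesis, up to dimension-free losses. In finite dimension, mixtures lose exactly the factor $\kappa$. In any dimension, maxima lose a constant factor and an arbitrarily small change of scale, and the change of scale is necessary.

Our proof gives a very large value of $C_\sigma$ and does not provide an efficient construction of the cover. What is the true growth of the best constant as $\sigma\downarrow1$?

A second question is which other multivariate sub-$\psi$ hypotheses satisfy Theorem 2.2. Sections 5 and 6 both use the Hilbert space structure of the quadratic function.

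Finally, $\mathcal P_\sigma$ allows any dependence compatible with the constraints. Requiring the coordinates to be independent, or conditionally sub-Gaussian, gives smaller hypotheses with more e-variables. Our results do not describe those, and it would be interesting to know which events should take the place of half-spaces there.

## Appendix A: Some results from information theory and analysis

### A.1 Relative entropy

For probability measures $\rho,\nu$ and a real function $f$ on a finite set, Jensen's inequality gives
$$
\log\nu(e^f)\ge\rho(f)-\mathrm{KL}(\rho\|\nu). \tag{A.1}
$$
Let $\pi$ have full support, let $Q$ be a nonempty compact convex set of probability measures, and let $\rho_Q$ minimize $\mathrm{KL}(\cdot\,\|\,\pi)$ over $Q$. Then (Csiszár, 1975, Theorem 2.2)
$$
\mathrm{KL}(\rho\|\pi)\ge\mathrm{KL}(\rho\|\rho_Q)+\mathrm{KL}(\rho_Q\|\pi),\qquad\rho\in Q. \tag{A.2}
$$

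### A.2 The minimax theorem

Let $\mathcal K$ and $\mathcal D$ be nonempty convex subsets of topological vector spaces, with $\mathcal D$ compact. If $\Phi\colon\mathcal K\times\mathcal D\to\mathbb R$ is affine and continuous in each variable separately, then $\inf_{\mathcal K}\max_{\mathcal D}\Phi=\max_{\mathcal D}\inf_{\mathcal K}\Phi$. This is a special case of the theorem of Sion (1958).

### A.3 Choquet's argument

The following is the main step in Choquet's capacitability theorem; see Kechris (1995, Section 30).

**Lemma A.1.** *Let $\Gamma$ be a monotone function on the subsets of a Polish space that is continuous along increasing sequences. If $A$ is Borel and $\Gamma(A)>a$, then there is a compact set $K\subset A$ with $\Gamma(O)>a$ for every open $O\supset K$.*

*Proof.* We may assume $A\ne\emptyset$, so that $A=\phi(\mathbb N^{\mathbb N})$ for a continuous map $\phi$. Choose $n_1,n_2,\ldots$ successively so that each set $A_k=\phi(\{z\colon z_i\le n_i\text{ for }i\le k\})$ satisfies $\Gamma(A_k)>a$. Let $K=\phi(\prod_i\{1,\ldots,n_i\})$.

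Every open $O\supset K$ contains some $A_k$. Otherwise there would be points $z^k$ with $z^k_i\le n_i$ for $i\le k$ and $\phi(z^k)\notin O$. A subsequence would converge to a point of the product whose image is outside $O$, which is impossible. ∎
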